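# A Note on the Possible Maximum Linear Separations of Subsets of Markers¹

Claude

*Autonomous unpublished manuscript*

SUMMARY

Two populations with arbitrary absolutely continuous distributions are measured on $p$ markers. Every subset, or panel, of markers has a maximum linear separation, the largest ROC area of a linear combination of its members. We ask which tables of these numbers can occur. For the $M$ panels of size at most $k$, we find the largest $\gamma$ such that every monotone table with entries in $[1/2,\,1/2+\gamma]$ occurs. Up to a power of $\log M$, it is $\sqrt{p/M}$. We also show that the population values at polynomially many random panels determine the whole table with small mean error. Finally, if every marker is useless in the limit and every pair is either useless or perfect in the limit, the possible patterns of perfect pairs are exactly the permutation graphs.

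---

¹ AMS *subject classifications.* Primary: 62H30; Secondary: 62G99, 42A55, 05C62.
Key words and phrases: Measure of separation; Receiver operating characteristic curves; Linear combination; Marker selection; Riesz product; Permutation graph.

## 1 Introduction

Let $\mathbf X$ and $\mathbf Y$ be the values of $p\ge2$ biomarkers in a diseased and a non-diseased subject. The area under the receiver operating characteristic (ROC) curve of the combination with coefficients $\mathbf a\ne\mathbf 0$ is $A(\mathbf a)=P\{\mathbf a'\mathbf X>\mathbf a'\mathbf Y\}$. Its maximum over $\mathbf a$ is known explicitly for normal populations [8]. Vexler, Liu, Schisterman and Wu [11] call this maximum the measure of maximum linear separation (MLS) and study it for general distributions.

In practice one compares panels of markers. A *panel* is a nonempty set $S\subseteq\{1,\dots,p\}$, and $\mathbb R^S$ denotes the vectors that vanish outside $S$. The MLS measure of the panel is

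$$\rho(S)=\max_{\mathbf a\in\mathbb R^S\setminus\{\mathbf 0\}}A(\mathbf a).\tag{1.1}$$

We call the function $\rho$ the *profile* of the two populations. It is monotone: $1/2\le\rho(S)\le\rho(T)$ when $S\subseteq T$. In Proposition 2.1 and Remark 2.1 of [11], assumed inequalities among the separations of single markers and of pairs serve to locate the best combination of a larger panel. This raises a prior question. Apart from monotonicity, how are the MLS measures of different panels related? Could any monotone table of ROC areas be the truth?

For unrestricted classification rules the answer is classical. Cover and Van Campenhout [3] showed that monotonicity is the only constraint on the ordering of the Bayes errors of the panels (see also [4, Chapter 32]), and Van Campenhout [9] showed that their values are arbitrary too. The ordering theorem was stated for a normal model, where the best rule is linear, but it does not say how far apart the values can be. For linear rules there are examples in which weak markers become strong together (e.g. [6]), and analyses of the role of correlation under normality (e.g. [7]). We know of no earlier distribution-free description of the freedom that a profile has.

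Let $\mathcal P_k$ be the family of panels of size at most $k$, and let $M=\sum_{s=1}^k\binom ps$ be their number. Define $\gamma(p,k)$ as the supremum of the numbers $\gamma$ for which every monotone $f:\mathcal P_k\to[0,\gamma]$ satisfies $\rho=1/2+f$ on $\mathcal P_k$ for some pair of absolutely continuous populations. Our main result is that, for $1\le k\le p$,

$$\frac{10^{-3}}{k^{5/2}}\sqrt{\frac{p}{ML}}\ \le\ \gamma(p,k)\ \le\ Ck^{3/2}\sqrt{\frac{p\log M}{M}},\qquad L=\min\{\log p,\,36^k\}.\tag{1.2}$$

Here and below $C$ denotes an absolute constant, whose value may change from line to line. Since $k\le\log_2(M+1)$ and $p\le M$, both bounds equal $\sqrt{p/M}$ up to a power of $\log M$. For fixed $k$, the order of $\gamma(p,k)$ is $p^{-(k-1)/2}$ to within a factor $\sqrt{\log p}$. For $k=p$, it is $2^{-p/2}$ to within a power of $p$. Thus linear rules have the full freedom of Bayes rules only on a scale that is exponentially small in $p$.

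Section 2 constructs populations with prescribed profiles. Section 3 proves the upper bound in (1.2) and shows that a profile can be predicted from a sample of panels. Section 4 finds the exact constraint on pairs of individually useless markers when the ROC areas are extreme. Two examples are given in Section 5, and Section 6 concludes.

## 2 Existence of populations with a prescribed profile

We make one assumption throughout.

(A0) *Continuity of distributions:* $\mathbf X$ and $\mathbf Y$ are independent, and both are absolutely continuous.

Under (A0), $A$ is continuous on the unit sphere and $A(-\mathbf a)=1-A(\mathbf a)$. In particular, the maximum in (1.1) is attained.

**Proposition 2.1** *Let $1\le k\le p$, and let the numbers $u_S\ge0$, $S\in\mathcal P_k$, satisfy*

$$\max_j\sum_{S\ni j}u_S^2\le\frac{10^{-6}}{k^4L}.\tag{2.3}$$

*Then there is a pair satisfying* (A0), *with $\mathbf Y$ standard normal, such that $\rho(T)=1/2+\max_{S\subseteq T}u_S$ for every $T\in\mathcal P_k$. Consequently, the lower bound in* (1.2) *holds.*

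We need two lemmas. Give the torus $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$ its uniform probability measure and write $\theta_S=\sum_{j\in S}\theta_j$. The *marginal* $g_T$ of a function $g$ on $\mathbb T^p$ is obtained by integrating out the angles outside $T$. The first lemma assigns to each panel its own cone of directions, so that different panels do not interfere.

**Lemma 2.1** *There are numbers $\beta_S\ge1/(52|S|)$, $S\in\mathcal P_k$, with the following property. Let $g$ be a bounded real measurable function on $\mathbb T^p$ such that $\int|g|\le1$ and, for some real numbers $v_S$,*

$$g_T=\sum_{\emptyset\ne S\subseteq T}v_S\sin\theta_S\qquad\text{for all }T\in\mathcal P_k.\tag{2.4}$$

*Then there is a pair satisfying* (A0), *with $\mathbf Y$ standard normal, such that $\rho(T)=1/2+\max_{S\subseteq T}\beta_S|v_S|$ for every $T\in\mathcal P_k$.*

Proof. Replacing $g$ by its odd part preserves the hypotheses, so let $g$ be odd. The Fejér density and its characteristic function are

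$$K(\mathbf x)=\prod_j\frac{1-\cos x_j}{\pi x_j^2},\qquad\Psi(\boldsymbol\xi)=\prod_j(1-|\xi_j|)_+.$$

As $\Psi$ vanishes at the nonzero points of $4\mathbb Z^p$, the vector $4\mathbf x$ modulo $2\pi$ is uniform on $\mathbb T^p$ under $K$. Hence

$$K(\mathbf x)\Big\{g(4\mathbf x)+|g(4\mathbf x)|+1-\int|g|\Big\}$$

is a probability density, with odd part $K(\mathbf x)g(4\mathbf x)$. Let $\mathbf X$ have this density, and let $\mathbf Y\sim N(\mathbf 0,I/(25k))$. Multiplying both vectors by $5\sqrt k$ at the end makes $\mathbf Y$ standard normal and leaves $A$ unchanged.

Fix $T\in\mathcal P_k$, and let $\mathbf 1_S$ be the indicator vector of $S$. For $\boldsymbol\xi\in\mathbb R^T$, integrating out the coordinates outside $T$ and using (2.4) gives

$$E\sin(\boldsymbol\xi'\mathbf X)=\frac12\sum_{S\subseteq T}v_S\{\Psi(\boldsymbol\xi-4\mathbf 1_S)-\Psi(\boldsymbol\xi+4\mathbf 1_S)\}.$$

A continuous random variable $W$ satisfies the inversion formula $P\{W>0\}=1/2+\pi^{-1}\int_0^\infty E\sin(tW)\,dt/t$. Therefore, for nonzero $\mathbf a\in\mathbb R^T$,

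$$A(\mathbf a)=\frac12+\sum_{S\subseteq T}v_S\{b_S(\mathbf a)-b_S(-\mathbf a)\},\tag{2.5}$$

where

$$b_S(\mathbf a)=\frac1{2\pi}\int_0^\infty e^{-t^2|\mathbf a|^2/(50k)}\,\Psi(t\mathbf a-4\mathbf 1_S)\,\frac{dt}t\ \ge0.$$

Suppose that $b_S(\mathbf a)>0$. Then for some $t>0$ we have $3<ta_j<5$ for $j\in S$ and $|ta_j|<1$ for $j\notin S$. This forces $S=\{j:|a_j|>\max_l|a_l|/2\}$, with $a_j>0$ on $S$. So at most one of the numbers $b_S(\pm\mathbf a)$ in (2.5) is nonzero.

Setting the coordinates of $\mathbf a$ outside $S$ to zero does not decrease $b_S(\mathbf a)$. Thus $\beta_S=\sup_{\mathbf a\in\mathbb R^T}b_S(\mathbf a)$ is the same for all $T\supseteq S$. It is finite, because the integrand lives on an interval whose endpoints have ratio at most $5/3$. The formula for $\rho(T)$ follows. Finally, with $s=|S|\le k$,

$$\beta_S\ge b_S(\mathbf 1_S)\ge\frac{e^{-1/2}}{10\pi}\int_3^5(1-|t-4|)^s\,dt=\frac{e^{-1/2}}{5\pi(s+1)}\ge\frac1{52s}.$$

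This proves the lemma.

The obvious choice $g=\sum_Sv_S\sin\theta_S$, with the bound $\int|g|\le(\sum_Sv_S^2)^{1/2}$, would lose a factor $\sqrt p$. The next lemma recovers it by the classical device of taking the linear term of a Riesz product. For fixed $k$, the resulting exponent $(k-1)/2$ is the one familiar from the Bohnenblust–Hille inequality [2].

**Lemma 2.2** *Let $w_S\ge0$, $S\in\mathcal P_k$, and put $\sigma^2=\max_j\sum_{S\ni j}(w_S/|S|)^2$. There are signs $\epsilon_S=\pm1$ and a bounded real measurable $g$ that satisfies* (2.4) *with $v_S=\epsilon_Sw_S$ and has $\int|g|\le14k^2\sigma\sqrt L$.*

Proof. Let $B$ be a random set containing each index independently with probability $1/(2k)$. For $S\in\mathcal P_k$,

$$q_S=P\{|S\cap B|=1\}=\frac{|S|}{2k}\Big(1-\frac1{2k}\Big)^{|S|-1}\ge\frac{|S|}{4k}.$$

Given the signs, $B$ and $j\in B$, define

$$H_{B,j}=\sum_{S\in\mathcal P_k:\ S\cap B=\{j\}}\frac{\epsilon_Sw_S}{q_S}\,e^{\mathrm i\theta_{S\setminus\{j\}}},\qquad h_B=\max_{j\in B}|H_{B,j}|,$$

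with $h_\emptyset=0$. These functions depend only on the angles outside $B$. The squared coefficients of $H_{B,j}$ sum to at most $(4k\sigma)^2$. For $-1\le t\le1$ put

$$R_{B,t}=h_B\prod_{j\in B}\Big(1+t\,\frac{\operatorname{Im}(e^{\mathrm i\theta_j}H_{B,j})}{h_B}\Big),$$

with $R_{B,t}=0$ where $h_B=0$.

The $j$th factor is nonnegative, involves no angle in $B$ other than $\theta_j$, and has mean one in $\theta_j$. Hence $\int|R_{B,t}|=\int h_B$. Moreover, the factors with $j\notin T$ drop out of the marginal on $T\in\mathcal P_k$. That marginal is therefore a polynomial in $t$ of degree at most $k$, with linear coefficient

$$\sum_{j\in B\cap T}\operatorname{Im}\big(e^{\mathrm i\theta_j}(H_{B,j})_T\big)=\sum_{S\subseteq T:\ |S\cap B|=1}\frac{\epsilon_Sw_S}{q_S}\sin\theta_S.\tag{2.6}$$

Bernstein's inequality gives $|\varphi'(0)|\le k\max_{[-1,1]}|\varphi|$ for real polynomials $\varphi$ of degree at most $k$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $k$, with $\int\varphi\,d\nu=\varphi'(0)$ for all such $\varphi$. Set $g=E_B\int R_{B,t}\,\nu(dt)$. Averaging (2.6) over $B$ gives (2.4), and

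$$\int|g|\le k\,E_B\int h_B.\tag{2.7}$$

We bound (2.7) in two ways. First, choose the signs independently at random. For fixed $B$ and $\theta$, the real and imaginary parts of the $H_{B,j}$ are at most $2p$ Rademacher sums, each of variance at most $(4k\sigma)^2$. The sub-Gaussian maximal inequality gives

$$E_\epsilon h_B(\theta)\le\sqrt2\cdot4k\sigma\sqrt{2\log(4p)}\le14k\sigma\sqrt{\log p}.$$

So some choice of signs gives $\int|g|\le14k^2\sigma\sqrt{\log p}$.

Second, fix any signs and work on the torus of the angles outside $B$. Let $r$ be a finite sum of integrable complex functions, each depending on at most $k$ angles. Let $r^*$ be its convolution with $\prod_l(1+\cos\theta_l)$. Then $\|r^*\|_1\le\|r\|_1$, and $r^*$ is a trigonometric polynomial of total degree at most $k$.

The Poisson operator of radius $3^{-1/2}$ is a contraction from $L^2$ to $L^4$ on the circle [13], and hence on the torus. Thus $\|r^*\|_4\le3^{k/2}\|r^*\|_2$, and Hölder's inequality yields $\|r^*\|_2\le3^k\|r^*\|_1$. The convolution multiplies the coefficient of $e^{-\mathrm i\theta_S}$ by $2^{-|S|}$. Hence, by the Cauchy–Schwarz inequality,

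$$\Big|\int H_{B,j}\,r\Big|\le4k\sigma\,2^k\|r^*\|_2\le4k\sigma\,6^k\|r\|_1.$$

By the Hahn–Banach theorem, some function of the angles outside $B$ is bounded by $4k\sigma6^k$ and has the same marginals as $H_{B,j}$ on all sets of at most $k$ angles. Use it in place of $H_{B,j}$ in the definitions of $h_B$ and $R_{B,t}$. Then (2.6) is unchanged, and (2.7) gives $\int|g|\le4k^2\sigma6^k$. The better of the two constructions proves the lemma.

Proof of Proposition 2.1. Take $w_S=u_S/\beta_S\le52|S|u_S$ in Lemma 2.2. By (2.3), $\int|g|\le14\cdot52\cdot10^{-3}<1$, and Lemma 2.1 gives the required pair.

Now let $f:\mathcal P_k\to[0,\gamma]$ be monotone, and take $u_S=f(S)$, so that $\max_{S\subseteq T}u_S=f(T)$. Each marker lies in $p^{-1}\sum_{S\in\mathcal P_k}|S|\le kM/p$ panels. Thus (2.3) holds when $\gamma$ is the left side of (1.2). This completes the proof.

**Remark 2.1.** The construction is exact, so ties can be prescribed as well as strict inequalities. With $k=2$, it shows that any graph of maximum degree $d\ge1$ can be realized in the following sense. Single markers and non-adjacent pairs have MLS exactly $1/2$, and adjacent pairs have MLS $1/2+c/\sqrt d$, where $c>0$ is an absolute constant.

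## 3 Distribution-free constraints on the profile

### 3.1 The number of distinguishable profiles

We approximate a profile by that of a finite sample and then count the sample profiles. A similar combination of random reduction and counting of sign patterns was used in [1] to bound the margins of linear embeddings.

**Lemma 3.1** *Let $Q$ be a probability distribution on $\mathcal P_k$, and let $0<\delta\le1$. The profiles of all pairs satisfying* (A0) *can be covered by at most*

$$\exp\{Cpk^2\delta^{-2}\log(2p/\delta)\}$$

*closed balls of radius $\delta$ in $L^2(Q)$.*

Proof. Let $\mathbf Z_1,\dots,\mathbf Z_N$ be independent copies of $\mathbf X-\mathbf Y$, and put

$$\hat\rho(S)=\max_{\mathbf a\in\mathbb R^S}N^{-1}\#\{n:\mathbf a'\mathbf Z_n>0\}.$$

Homogeneous halfspaces in $\mathbb R^S$ have Vapnik–Chervonenkis dimension $|S|\le k$. The maximal inequality for such classes [10, Theorems 2.6.7 and 2.14.1] gives $E\{\hat\rho(S)-\rho(S)\}^2\le C_0k/N$, with an absolute constant $C_0\ge1$. Take $N=\lceil C_0k/\delta^2\rceil$ and average over $Q$. With positive probability, $\|\hat\rho-\rho\|_{L^2(Q)}\le\delta$. With probability one, all minors of the $N\times p$ data matrix are nonzero. It therefore suffices to count the functions $\hat\rho$ that arise from matrices with nonzero minors.

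Fix $S$, let $s=|S|$, and let $\mathbf z_n$ be the restriction of $\mathbf Z_n$ to $S$. We claim that

$$N\hat\rho(S)=s-1+\max_{|J|=s-1,\ \eta=\pm1}\#\{n\notin J:\eta\det(\mathbf z_J,\mathbf z_n)>0\},\tag{3.8}$$

where $\mathbf z_J$ lists the vectors $\mathbf z_l$, $l\in J$. Indeed, the maximum defining $\hat\rho(S)$ is attained in an open cell of the arrangement of hyperplanes $\mathbf z_n^\perp$. The closure of this cell has an extreme ray. The ray is orthogonal to exactly $s-1$ of the $\mathbf z_n$, and its inner products with the others have the same signs as in the cell. This gives "$\le$". Conversely, a vector orthogonal to $\mathbf z_J$ can be perturbed to make these $s-1$ inner products positive while keeping all other signs. This gives "$\ge$".

By (3.8), the signs of the minors of order at most $k$ determine $\hat\rho$ on $\mathcal P_k$. Warren's theorem [12] states that $m\ge v$ real polynomials of degree at most $k$ in $v$ variables have at most $(4ekm/v)^v$ sign patterns without zeros. Here $v=Np$ and $Np\le m\le(Np)^k$. The logarithm of the number of functions $\hat\rho$ is thus at most $CNpk\log(2Np)$. Substituting the value of $N$ and using $k\le p$ proves the lemma.

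### 3.2 Upper bound for $\gamma(p,k)$

**Proposition 3.1** *For $1\le k\le p$, we have $\gamma(p,k)\le Ck^{3/2}\sqrt{p\log M/M}$.*

Proof. Let $\gamma<\gamma(p,k)$. We may assume that $\gamma\ge M^{-1/2}$, since otherwise $\gamma$ already satisfies the bound. Choose $s\le k$ with $m=\binom ps\ge M/k$, and let $Q$ be uniform on the panels of size $s$.

Any assignment of the values $0$ and $\gamma$ to these panels extends to a monotone function, equal to $0$ on smaller panels and to $\gamma$ on larger ones. Hence all $2^m$ points of $\{1/2,\,1/2+\gamma\}^m$ are restrictions of profiles.

Two of these points that lie in a common $L^2(Q)$-ball of radius $\gamma/4$ differ in at most $m/4$ places. By Hoeffding's inequality, such a ball contains at most $2^me^{-m/8}$ of the points. Lemma 3.1 now gives

$$\frac M{8k}\le\frac m8\le Cpk^2\gamma^{-2}\log(8p/\gamma)\le Cpk^2\gamma^{-2}\log M,$$

which is the assertion.

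**Remark 3.1.** The bound does not depend on requiring exact values. If each table need only be matched to within $\gamma/8$, the same proof applies with Lemma 3.1 used at radius $\gamma/8$.

### 3.3 Prediction of the profile from a sample of panels

**Proposition 3.2** *Let $S_1,\dots,S_n$, $n\ge2$, be drawn independently from a distribution $Q$ on $\mathcal P_k$. Then*

$$E\sup_{\rho,\tilde\rho}\Big|\int|\rho-\tilde\rho|\,dQ-\frac1n\sum_{l=1}^n|\rho(S_l)-\tilde\rho(S_l)|\Big|\le Ck\sqrt{\frac pn}\,\log^{3/2}(np),$$

*where the supremum is over any two profiles of pairs satisfying* (A0).

Proof. The functions $|\rho-\tilde\rho|$ take values in $[0,1/2]$ and include the zero function. Apply Lemma 3.1 at radius $\delta/2$, with the empirical distribution of the $S_l$. It shows that the logarithm of the $\delta$-covering number of this class is at most $Cpk^2\delta^{-2}\log(4p/\delta)$. By symmetrization and Dudley's chaining bound, stopped at radius $n^{-1/2}$, the expectation is at most

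$$\frac C{\sqrt n}\Big(1+\int_{n^{-1/2}}^1k\sqrt{p\log(4p/\delta)}\,\frac{d\delta}\delta\Big)\le Ck\sqrt{\frac pn}\,\log^{3/2}(np).$$

This completes the proof.

For example, take $k=p$, $0<\varepsilon<1$ and $n$ of order $p^3\varepsilon^{-2}\log^3(p/\varepsilon)$. Any profile that agrees with the true one at the $n$ sampled panels then has expected $Q$-mean error at most $\varepsilon$ over all $2^p-1$ panels, whatever the populations are. No such statement holds for arbitrary monotone tables, whose entries at the panels of size $\lfloor p/2\rfloor$ are unrelated.

## 4 Perfect pairs of useless markers

The constraints in Section 3 were obtained by counting. For pairs with extreme ROC areas they can be described completely. A graph on $\{1,\dots,p\}$ is a *permutation graph* if, after relabelling, there is a permutation $\tau$ such that $i<j$ are adjacent exactly when $\tau(i)>\tau(j)$.

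**Proposition 4.1** *For a graph $\Gamma$ on $\{1,\dots,p\}$, the following statements are equivalent.*

(i) *There is a sequence of pairs satisfying* (A0) *along which $\rho(\{i\})\to1/2$ for every $i$, $\rho(\{i,j\})\to1$ for every edge $ij$, and $\rho(\{i,j\})\to1/2$ for every non-edge $ij$.*

(ii) *$\Gamma$ is a permutation graph.*

Proof. Assume (ii). Let $\log\Delta$ be uniform on $[-R,0]$. According to an independent fair coin, set either $Z_i=1+i\Delta$ for all $i$, or $Z_i=-(1+\tau(i)\Delta)$ for all $i$. Then $P\{Z_i>0\}=1/2$, and $\mathbf a'\mathbf Z\ne0$ almost surely for every $\mathbf a$ with one or two nonzero coordinates. If $i<j$ are adjacent, then $Z_j>Z_i$ on both sides of the coin.

Let $i<j$ be non-adjacent, so that $\tau(i)<\tau(j)$. A combination of $Z_i$ and $Z_j$ whose coefficients do not have opposite signs is positive with probability $1/2$. Any other combination is a multiple of $Z_j-(1+x)Z_i$ for some $x$, and

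$$P\{Z_j-(1+x)Z_i>0\}=\frac12+\frac12\Big[P\Big\{\frac{(j-i)\Delta}{1+i\Delta}>x\Big\}-P\Big\{\frac{(\tau(j)-\tau(i))\Delta}{1+\tau(i)\Delta}\ge x\Big\}\Big].$$

Both fractions lie in $[\Delta/(p+1),\,p\Delta]$. The two events can differ only if $x$ lies in this interval, which has probability at most $R^{-1}\log\{p(p+1)\}$.

To obtain (A0), let $\mathbf X=\mathbf Z+\eta\mathbf N_1$ and $\mathbf Y=\eta\mathbf N_2$, with independent standard normal $\mathbf N_1,\mathbf N_2$. If $\eta\to0$ and unit vectors supported on a fixed pair converge to $\mathbf a$, their ROC areas converge to $P\{\mathbf a'\mathbf Z>0\}$, because $\mathbf a'\mathbf Z\ne0$ almost surely. By compactness, the convergence as $\eta\to0$ is uniform over such vectors. Letting $R\to\infty$, with $\eta$ small enough for each $R$, gives (i).

Now assume (i). Property (i) passes to induced subgraphs, and a disjoint union of permutation graphs is a permutation graph. So we may suppose that $\Gamma$ is connected and has an edge. Write $\mathbf Z=\mathbf X-\mathbf Y$. The symbol $o(1)$ refers to the sequence in (i), and "with high probability" means with probability $1-o(1)$.

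*Step 1: a common sign.* Let $\alpha Z_i+\alpha'Z_j$ be an optimal combination for an edge $ij$. Both coefficients are eventually nonzero, since single markers are useless in the limit. The events $\{\alpha Z_i<0\}$ and $\{\alpha'Z_j<0\}$ each have probability $1/2+o(1)$, and their intersection has probability $o(1)$. Hence, with high probability, $Z_iZ_j$ has the sign of $-\alpha\alpha'$.

Changing the sign of a marker does not alter the profile. By doing so along a spanning tree, we arrange that all the $Z_i$ have the same sign with high probability. Then $\alpha\alpha'<0$ on every edge. Each edge thus receives an orientation $i\to j$ and a number $t_{ij}$ such that $Z_i>e^{t_{ij}}Z_j$ with high probability.

Let $E_+$ be the event that all these inequalities hold and all $Z_i$ are positive. Define $E_-$ in the same way, with all $Z_i$ negative. Each has probability $1/2+o(1)$. Let $\mathbf U$ and $\mathbf V$ be independent, distributed as $(\log|Z_i|)_i$ given $E_+$ and given $E_-$, respectively. They are absolutely continuous, and almost surely

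$$U_i-U_j>t_{ij}>V_i-V_j\qquad\text{whenever }i\to j.\tag{4.9}$$

If $hi$ is a non-edge, then, uniformly in $s$,

$$\tfrac12+o(1)=P\{Z_h>e^sZ_i\}=\tfrac12P\{U_h-U_i>s\}+\tfrac12P\{V_h-V_i<s\}+o(1).$$

Therefore

$$\sup_s\big|P\{U_h-U_i\le s\}-P\{V_h-V_i\le s\}\big|=o(1).\tag{4.10}$$

*Step 2: a random ordering.* Put $\mathbf D=\mathbf U-\mathbf V$. Almost surely its coordinates are distinct and, by (4.9), $D_i>D_j$ whenever $i\to j$. Consider three vertices with $D_i>D_h>D_j$.

If $ih$ and $hj$ are edges, they are oriented $i\to h\to j$. Then $Z_i>e^{t_{ih}+t_{hj}}Z_j$ with high probability, so $ij$ is an edge.

Next, fix an edge $i\to j$ and a vertex $h$ adjacent to neither endpoint. We show that $P\{D_i>D_h>D_j\}=o(1)$. With $t=t_{ij}$, the random intervals

$$I=[U_h-U_i,\ U_h-U_j-t),\qquad I'=[V_h-V_j-t,\ V_h-V_i)$$

are independent, and they are nonempty by (4.9). For every $s$,

$$\begin{aligned}P\{s\in I\}+P\{s\in I'\}={}&P\{U_h-U_i\le s\}-P\{V_h-V_i\le s\}\\&+P\{V_h-V_j\le s+t\}-P\{U_h-U_j\le s+t\}.\end{aligned}$$

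By (4.10), this is $o(1)$ uniformly in $s$. If $I$ and $I'$ meet, one of them contains the left endpoint of the other. By independence, they meet with probability $o(1)$. On the other hand, $D_i>D_h>D_j$ says that each interval begins before the other ends, so that they meet. This proves the claim.

*Step 3: the permutation.* Far enough along the sequence, there is an outcome of $\mathbf D$ that avoids all the finitely many events just considered. Relabel the vertices so that $D_1>\dots>D_p$. For $i<h<j$, if $ih$ and $hj$ are both edges then so is $ij$, and if both are non-edges then so is $ij$.

We finish as in Dushnik and Miller [5]. For $i<j$, declare $i\prec j$ if $ij$ is a non-edge and $j\prec i$ if it is an edge. The two properties above exclude both cyclic orientations of a triangle, so $\prec$ is a linear order. Let $\tau(i)$ be the rank of $i$ in this order. The edges of $\Gamma$ are exactly the inversions of $\tau$. This completes the proof.

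## 5 Two examples

**Example 5.1.** The cycle on five vertices is not a permutation graph, and in this case the obstruction is easy to quantify. Arrange five markers in a circle. Under (A0), *if all five neighbouring pairs have MLS above $0.95$, then some non-neighbouring pair has MLS above $0.55$.*

Suppose not, and put $\mathbf Z=\mathbf X-\mathbf Y$. Every single marker has MLS at most $0.55$, so the optimal combination of each neighbouring pair has two nonzero coefficients. If some marker enters its two combinations with opposite signs, a positive combination of the two eliminates it. This leaves a combination of its two neighbours with ROC area above $0.9$, a contradiction.

So, after changing the signs of some markers, all coefficients are positive. Let $W$ be the number of negative $Z_i$. Any $W$ vertices of the cycle contain at least $W-2$ of its edges, and each edge has two negative endpoints with probability less than $0.05$. Hence $EW<2.25$. But $EW\ge5\times0.45=2.25$, again a contradiction.

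By Remark 2.1, the same pattern does occur with a smaller contrast, even with all non-neighbouring pairs at exactly $1/2$.

**Example 5.2.** Section 2 of [11] assumes that $P\{X_1>Y_1\}>P\{X_2>Y_2\}>1/2$ and then searches over the combinations $(1,\lambda)$. This can miss the MLS. In Lemma 2.1 take $p=k=2$ and

$$g=v_1\sin\theta_1+v_2\sin\theta_2-v_3\sin(\theta_1+\theta_2),$$

with small positive coefficients such that $\beta_{\{1,2\}}v_3>\beta_{\{1\}}v_1>\beta_{\{2\}}v_2$. By (2.5), $P\{X_j>Y_j\}=1/2+\beta_{\{j\}}v_j$, so the assumed inequalities hold. Also by (2.5), no combination $(1,\lambda)$ improves on the first marker. Yet $\rho(\{1,2\})=1/2+\beta_{\{1,2\}}v_3$ is strictly larger, and it is attained only when both coefficients are negative. Without further assumptions, the sign of the leading coefficient must therefore be included in the search.

## 6 Conclusion and discussion

The MLS measures of the $M$ panels of size at most $k$ can be prescribed freely, subject to monotonicity, on the scale $\sqrt{p/M}$ and on no larger scale, up to a power of $\log M$. Larger effects obey constraints that hold for all absolutely continuous populations. For pairs of useless markers with extreme ROC areas, these constraints are described by the permutation graphs.

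The results concern population values, and the distributions built in Section 2 are heavy-tailed and are not intended as models. Proposition 3.2 controls a mean error. It does not locate the best panel or provide an efficient fitting algorithm. We do not know whether the factor $\sqrt{\log p}$ that separates the bounds in (1.2) for fixed $k$ can be removed, or what replaces permutation graphs for panels of three or more markers.
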